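\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[ruled,section]{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Binary matrices of asymptotically minimal order\\
with prescribed invariant factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The running time of several integer determinant algorithms is governed by the
Smith form of the input. We study which Smith forms a matrix with small entries
can have. If a finite abelian group $G$ needs $r$ generators, we prove that the
smallest square $0/1$ matrix with cokernel $G$ has order
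$(1+o(1))\max\big(r,\,2\log|G|/\log\log|G|\big)$ as $|G|\to\infty$. To first
order, therefore, the dimension and Hadamard's bound are the only constraints.
At lower order there is a further obstruction: $u$ ones followed by $r\geq1$
twos is the Smith form of a $0/1$ matrix if and only if $r\leq\binom u2$.
We deduce that a nonsingular $0/1$ matrix of order $n$ can have
$(1+o(1))\sqrt{n\log_2n}$ distinct invariant factors, so that Villard's bound
is sharp together with its constant. We also prove a trade-off for algorithms
which see the matrix only through invariant factor queries and modular queries.
\end{abstract}

\section{Introduction}
A nonsingular $n\times n$ integer matrix $A$ can be brought by unimodular row
and column operations to its Smith form $\diag(s_1,\dots,s_n)$, where
$s_1\mid\dots\mid s_n$. A whole family of determinant algorithms is built on
the identity $|\det A|=s_1\cdots s_n$. Abbott, Bronstein and Mulders
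\cite{ABM} extract $s_n$ from a linear system and leave the rest to Chinese
remaindering. Eberly, Giesbrecht and Villard \cite{EGV} search for all the
distinct $s_i$. Their worst case analysis rests on the observation that there
are only $O(\sqrt{\log|\det A|})$ of them, which we call Villard's bound,
following the attribution in \cite{DU}. Dumas and Urba\'nska \cite{DU} recover
the last $k$ factors from $O(k)$ systems and interleave this work with modular
determinants. If too many factors show up, they hand the matrix over to another
algorithm.

These methods do well on random matrices, whose Smith forms are by now well
understood \cite{EGV,DU,NW}. To know how far they can be pushed in the worst
case, one has to know which Smith forms are possible at all for a given
dimension and entry size. Let us call {\em $\lambda$-matrix} a matrix with
entries in $\{0,\dots,\lambda-1\}$, and {\em binary} the case $\lambda=2$.
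All logarithms are in base two unless a base is shown. The obvious constraint
on a $\lambda$-matrix is Hadamard's bound
\[
s_1\cdots s_n\leq H=\big((\lambda-1)\sqrt n\big)^n .
\]

In the converse direction, \v{Z}ivkovi\'c \cite{Ziv} listed the Smith forms of
binary matrices up to order $9$. The asymptotic results that we know of
prescribe a single integer $d$. Shah \cite{Shah} obtained every determinant up
to $\Omega(2^n/n)$. Shitov, as reported in \cite{Disc}, reached the optimal
order $(2+o(1))\log d/\log\log d$ for the determinant $d$. The closest result
to ours is \cite[Thm.~5.2]{Disc}. At an order which is optimal up to a small
error term, it prescribes both the determinant and the denominator of a
solution, and hence gives the cyclic cokernel $\Z/d\Z$.

One can of course put such cyclic blocks on a diagonal. This is wasteful
exactly when there are many invariant factors, which is the case that matters
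for the algorithms above. For instance, $r$ factors equal to
$\lfloor\sqrt r\rfloor$ take $\Omega(r\log r/\log\log r)$ rows in this way,
whereas we will see that $(1+o(1))r$ rows are enough.

In this paper we prescribe the entire Smith form. We show (Theorem
\ref{thm:main}) that for $n$ larger than an absolute constant and for every
$\lambda\geq2$, any chain $s_1\mid\dots\mid s_n$ which starts with at least
$n/\log n$ ones and satisfies
\begin{equation}\label{eq:eps}
s_1\cdots s_n\leq H^{1-\epsilon_n},\qquad
\epsilon_n=\frac{3\log\log n+13}{\log n},
\end{equation}
is the Smith form of an $n\times n$ $\lambda$-matrix. This determines
asymptotically the order of the smallest binary matrix with a given finite
cokernel (Theorem \ref{thm:group}). For cyclic groups the error term of
\cite{Disc} remains better than ours. The two ingredients of the construction
are described in section \ref{sec:prescribe} and assembled in section
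\ref{sec:algo}.

Section \ref{sec:trivial} explains why some ones are needed. Besides Hadamard's
bound on the minors we find an arithmetic obstruction, which forces the
invariant factors to be {\em large}: in a nonsingular binary matrix, the square
of $s_u$ divides all the factors from index $O(u^3)$ on. A variant of it is
exact for Smith forms made of ones and twos.

In section \ref{sec:conseq} we return to the algorithms. The largest number of
distinct invariant factors of a nonsingular $\lambda$-matrix turns out to be
$(1+o(1))\min(n,\sqrt{2\log H})$. Moreover, if the subroutines of
\cite{ABM,EGV,DU} are treated as exact black boxes and charged their usual
costs, then no way of scheduling them improves on the exponent $2+\omega/2$ of
\cite{EGV}, even for binary matrices. Here $\omega$ is the exponent of the
matrix multiplication in use.

\section{Base Tools}\label{sec:base}
We write $A\sim B$ if $A$ and $B$ are unimodularly equivalent, $A\oplus B$ for
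a block diagonal matrix, and $\|A\|$ for the largest absolute value of an entry.
The cokernel of $A$ is $\Z^n/A\Z^n\cong\bigoplus_i\Z/s_i\Z$. A {\em chain} is a
sequence of positive integers each of which divides the next. Ranks are taken
over the rationals unless a modulus is given. The three lemmas of this section
are standard.

\subsection{Minors and congruences}
\begin{lemma}\label{lem:basic}
Let $A$ be a nonsingular $n\times n$ integer matrix.
\begin{enumerate}[(i)]
\item If $A$ is a $\lambda$-matrix, then
$s_1\cdots s_k\leq\big((\lambda-1)\sqrt k\big)^k$ for $1\leq k\leq n$.
\item Let $d\geq1$ and $0\leq u<n$. Then $d\mid s_{u+1}$ if and only if $A$ is
congruent modulo $d$ to an integer matrix $L$ of rank at most $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The product in (i) divides all the minors of order $k$. One of them is nonzero,
and Hadamard's inequality applies to it.

For (ii), write $A=USV$ with $S$ the Smith form and $U,V$ unimodular. If
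$d\mid s_{u+1}$, we get $L$ by replacing $s_{u+1},\dots,s_n$ with zeros.
Conversely, the group
$\Z^n/(A\Z^n+d\Z^n)\cong\bigoplus_i\Z/\gcd(s_i,d)\Z$ depends only on $A$ modulo
$d$, and so do the numbers $\gcd(s_i,d)$. As $s_{u+1}(L)=0$, we get
$\gcd(s_{u+1}(A),d)=d$.
\end{proof}

For a polynomial $F$, let $F[L]$ be the matrix obtained by applying $F$ to every
entry of $L$. The next bound can be found e.g.\ in \cite{Alon}.
\begin{lemma}\label{lem:power}
If $L$ has rank at most $u$ and $F=x^k$, $k\geq1$, then $F[L]$ has rank at most
$\binom{u+k-1}{k}$.
\end{lemma}
\begin{proof}
Take $u$ vectors which span the columns of $L$. The entrywise products of $k$
of them, with repetition, span the columns of $F[L]$.
\end{proof}

\subsection{Bordering}
A correction of low rank can be absorbed by a few extra rows and columns.
\begin{lemma}\label{lem:border}
Let $M=E+U_1V_1-U_2V_2$ be an $m\times m$ matrix, where $E$, $U_i$, $V_i$ are
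$\lambda$-matrices and $U_i$ has $\rho_i$ columns. Then $I_u\oplus M$ is
equivalent to a $\lambda$-matrix for every $u\geq2\rho_1+\rho_2$.
\end{lemma}
\begin{proof}
Consider the $\lambda$-matrix
\[
A=\begin{pmatrix}
E&U_2&U_1&0\\ V_2&I_{\rho_2}&0&0\\ 0&0&I_{\rho_1}&I_{\rho_1}\\
V_1&0&0&I_{\rho_1}\end{pmatrix}.
\]
Its last three block rows and columns form a unimodular matrix, and the Schur
complement of this submatrix is $E-U_2V_2+U_1V_1=M$. Block elimination gives
$A\sim I_{2\rho_1+\rho_2}\oplus M$. For larger $u$ we append an identity block.
\end{proof}

\section{Prescribing the invariant factors}\label{sec:prescribe}
\subsection{On the attainable Smith forms}
\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that the following holds for all
$n\geq n_0$ and $\lambda\geq2$. Let $s_1\mid\dots\mid s_n$ be a chain with at
least $n/\log n$ terms equal to $1$, such that
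\begin{equation}\label{eq:main}
s_1\cdots s_n\leq
\left(\frac{(\lambda-1)^{1-3/\log n}\sqrt n}{80\log^{3/2}n}\right)^{n}.
\end{equation}
Then $\diag(s_1,\dots,s_n)$ is the Smith form of an $n\times n$
$\lambda$-matrix.
\end{theorem}
Condition \eqref{eq:eps} implies \eqref{eq:main}, because
$\epsilon_n\geq3/\log n$ and $(\sqrt n)^{\epsilon_n}=2^{13/2}\log^{3/2}n$.

\begin{theorem}\label{thm:group}
Let $G$ be a finite abelian group, $r$ its least number of generators, and
$N(G)$ the least order of a square binary matrix with cokernel $G$. Put
$\mu=\max\big(r,\,2\log|G|/\log\log|G|\big)$. If $|G|$ exceeds an absolute
constant, then
\[
\mu\leq N(G)\leq
\left\lceil\left(1+\frac{5\log\log\mu}{\log\mu}\right)\mu\right\rceil .
\]
\end{theorem}

The proofs are given in section \ref{sec:algo}. They rely on two lemmas. The
first one spreads the determinant evenly over a sparse matrix of the same
dimension. The second one lets us trade this sparsity for a factor of almost
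$\sqrt n$ in the size of the entries.

\subsection{Balancing}
We say that a matrix is {\em $t$-colorable} if its rows can be split into $t$
classes, possibly empty, so that every column has at most one nonzero entry in
each class.

\begin{lemma}\label{lem:balance}
Let $Q\geq1$ be real and $\theta\geq2$ an integer. Let $d_1,\dots,d_m$ be
positive integers with $d_1\cdots d_m\leq Q^m$. Algorithm \ref{alg:balance}
returns an integer matrix $M\sim\diag(d_1,\dots,d_m)$ such that
\begin{enumerate}[(i)]
\item $\|M\|\leq\theta Q$;
\item $M$ is $\big(2\lfloor\log_\theta Q\rfloor+5\big)$-colorable.
\end{enumerate}
\end{lemma}

Replacing a large entry by its digits is the idea of partial linearization, see
\cite{BLS}, where the digits occupy new rows and columns. We cannot afford any
new row. Instead, the expansion uses the rows of the small entries, and a row
which is only partly filled is passed on to the next large entry. This is
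similar in spirit to the geometric mean decomposition of real matrices
\cite{GMD}.

\begin{algorithm}\caption{Balancing}\label{alg:balance}
\begin{algorithmic}[1]
\REQUIRE $d_1,\dots,d_m$, $Q$ and $\theta$ as in Lemma \ref{lem:balance}.
\ENSURE A sparse matrix $M\sim\diag(d_1,\dots,d_m)$ with $\|M\|\leq\theta Q$.
\STATE $M=\diag(d_1,\dots,d_m)$; all diagonal entries are {\em unused};
\STATE Choose an entry at most $Q$ as the {\em pivot} and mark it used;
\WHILE{there is an unused entry $y>\theta Q$}
  \STATE Mark $y$ used; $x_0=$ the pivot; $v_0=y/Q$; $\ell=0$;
  \WHILE{$\lfloor v_\ell\rfloor x_\ell>Q$}
    \STATE $a_\ell=\lceil Q/x_\ell\rceil$; $v_{\ell+1}=v_\ell/a_\ell$;
    \STATE\label{ln:fresh} Choose an unused entry $x_{\ell+1}\leq Q$ and mark
      it used; $\ell=\ell+1$;
  \ENDWHILE
  \STATE $a_\ell=\lfloor v_\ell\rfloor$;
  \STATE Let $R_i,C_i$ be the row and column of $x_i$, and $R,C_{\ell+1}$ those
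    of $y$;
  \STATE\label{ln:col} For $i=\ell,\dots,0$ in this order, add $a_iC_i$ to
    $C_{i+1}$;
  \STATE\label{ln:row} For $i=\ell,\dots,0$ in this order, subtract $z_iR_i$
    from $R$, where $z_i$ is the current entry $(R,C_{i+1})$ divided by $a_ix_i$
    and rounded toward zero;
  \STATE The entry $a_\ell x_\ell$ in position $(R_\ell,C_{\ell+1})$ becomes
    the pivot;
\ENDWHILE
\STATE Return $M$.
\end{algorithmic}
\end{algorithm}

For example, with $Q=10$ and $\theta=2$ the algorithm goes through
\[
\begin{pmatrix}1&0&0\\0&31&0\\0&0&31\end{pmatrix}\sim
\begin{pmatrix}1&3&0\\-10&1&0\\0&0&31\end{pmatrix}\sim
\begin{pmatrix}1&3&9\\-10&1&3\\-3&-9&4\end{pmatrix},
\]
the successive pivots being $1$, $3$ and $9$.

\begin{proof} (Lemma \ref{lem:balance})
All the operations are unimodular. We call {\em step} an iteration of the outer
loop. Between steps, $M$ is the direct sum of the unused entries and of a block
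$W$ on the used rows and columns. We claim that the pivot $w$ and the block $W$
satisfy:
\begin{enumerate}[(a)]
\item $1\leq w\leq Q$, and the entries in the row and in the column of the
pivot are at most $w$ in absolute value;
\item $\|W\|\leq2Q$;
\item $\frac wQ\prod_{d\text{ unused}}\frac dQ\leq1$.
\end{enumerate}
By the hypothesis on the product, a first pivot exists and the claim holds
initially. Assume that it holds before a step.

We first follow the inner loop. Whenever its condition is tested with
$\ell=i$, we have
\begin{equation}\label{eq:pot}
v_i\geq1\qquad\text{and}\qquad
\frac{v_ix_i}{Q}\prod_{d\text{ unused}}\frac dQ\leq1 .
\end{equation}
For $i=0$ this comes from $y>\theta Q$ and (c). Suppose that
$\lfloor v_i\rfloor x_i>Q$. Then $v_ix_i/Q>1$, so some unused entry is smaller
than $Q$ and line \ref{ln:fresh} can be carried out. Furthermore
$a_i=\lceil Q/x_i\rceil\leq\lfloor v_i\rfloor$, so that
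$1\leq v_{i+1}\leq v_ix_i/Q$. This gives \eqref{eq:pot} for $i+1$. The loop ends,
since each turn uses a new entry. At its exit,
\begin{equation}\label{eq:radix}
a_ix_i\leq2Q\ \ (i<\ell),\qquad 1\leq a_\ell x_\ell\leq Q,\qquad
\frac{y}{a_0\cdots a_\ell}=\frac{Qv_\ell}{\lfloor v_\ell\rfloor}<2Q .
\end{equation}
As $a_\ell\leq v_\ell$, inequality \eqref{eq:pot} yields (c) for the new pivot.

In line \ref{ln:col} each column is used before it is modified. Afterwards
$R_i$ contains $x_i$ in $C_i$ and $a_ix_i$ in $C_{i+1}$, and for $i\geq1$ it
contains nothing else. The only other new entries lie in $C_1$. They are $a_0$
times entries of the old pivot column, hence at most $a_0w\leq2Q$ in absolute
value. The row $R$ still contains $y$ only.

In line \ref{ln:row}, let $y_{i+1}$ be the entry $(R,C_{i+1})$ just before
$z_iR_i$ is subtracted, so that $y_{\ell+1}=y$. The subtraction leaves in
$C_{i+1}$ a remainder of absolute value less than $a_ix_i$. It puts
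$y_i=-z_ix_i$ in $C_i$, and $|y_i|\leq|y_{i+1}|/a_i$. By \eqref{eq:radix} we get
$|z_0|w=|y_0|<2Q$. In the old columns, $R$ ends up as $-z_0$ times the old pivot
row, so by (a) these entries are less than $2Q$ in absolute value. This proves
(b).

The new pivot is $w'=a_\ell x_\ell$. If $\ell\geq1$, its row contains only
$x_\ell$ and $w'$, and its column only $w'$ and a remainder. If $\ell=0$, its
row is the old pivot row extended by $w'=a_0w$, and its column is $a_0$ times
the old pivot column extended by a remainder. In both cases the remainder is
less than $w'$ in absolute value, and (a) holds.

When the algorithm stops, the unused entries are at most $\theta Q$. Together
with (b) this proves (i). The proof of (ii) is given in appendix
\ref{app:color}.
\end{proof}

\subsection{Flattening}
Let $U$ be the incidence matrix of a family of $q$-element sets, any two of
which share at most one point. Then $UU^T-qI$ is binary, although $UU^T$ may
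have small rank. This is classical for designs and strongly regular graphs
\cite{Bose}, and it is an instance of low rank approximation of the identity
\cite{Alon}. We need a version with arbitrary entries in place of $q$. The sets
are graphs of polynomials, as in \cite{KS}.

\begin{lemma}\label{lem:flat}
Let $b,\delta,q$ be positive integers with $b\delta\leq\lambda-1$. Let $X$ be a
matrix with $h$ rows, with entries in $\{0,\dots,bq\}$, and with at most one
nonzero entry per column. Then there are $\lambda$-matrices $U$ and $V$ such
that $UV-X$ is a $\lambda$-matrix and $U$ has at most
$2q\big(q+h^{1/(\delta+1)}\big)$ columns.
\end{lemma}
\begin{proof}
Let $z=\max(q,h^{1/(\delta+1)})$. By Bertrand's postulate there is a prime $p$
with $z<p\leq2z$. Fix $T\subset\F_p$ of size $q$, and assign to the rows
distinct polynomials $f_1,\dots,f_h$ over $\F_p$ of degree at most $\delta$. The
sets $\Gamma_i=\{(x,f_i(x)):x\in T\}$ have $q$ points each, and two of them
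share at most $\delta$ points.

Index the columns of $U$ and the rows of $V$ by $T\times\F_p$. The $i$th row of
$U$ is the indicator of $\Gamma_i$. If the $j$th column of $X$ is zero, so is
that of $V$. If its nonzero entry is $X_{ij}$, the $j$th column of $V$ is any
vector supported on $\Gamma_i$ with entries in $\{0,\dots,b\}$ and with sum
$X_{ij}$. Then $(UV)_{ij}=X_{ij}$, while $0\leq(UV)_{i'j}\leq b\delta$ for
$i'\neq i$.
\end{proof}

\section{Realization Algorithm}\label{sec:algo}
Given a diagonal matrix $D$, the complete construction runs as follows.
\begin{enumerate}
\item Balance $D$ into a $t$-colorable matrix $M$.
\item Cut $M$ into at most $2t$ rectangles, according to color and sign.
\item Flatten each rectangle. As the rectangles are disjoint, the small entries
that this creates never add up.
\item Move all the low rank corrections to a border.
\end{enumerate}
The procedure is deterministic and does not factor the entries of $D$.

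\subsection{Correctness and size}
\begin{theorem}\label{thm:general}
Let $Q\geq1$ be real. Let $b,\delta,q,t$ and $\theta\geq2$ be positive integers
with
\[
b\delta\leq\lambda-1,\qquad \theta Q\leq bq,\qquad
t\geq2\lfloor\log_\theta Q\rfloor+5 .
\]
Let $D$ be an $m\times m$ diagonal matrix with positive integer diagonal and
$\det D\leq Q^m$. Then $I_u\oplus D$ is equivalent to a $\lambda$-matrix for
every integer
\[
u\geq7tq\left(q+(m/t)^{1/(\delta+1)}\right).
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:balance} gives a $t$-colorable $M\sim D$ with $\|M\|\leq bq$. For
each class of rows, separate the columns which have a negative entry in this
class from the other columns. This tiles $M$ with at most $t$ rectangles of the
form $-X$ and at most $t$ of the form $X$, where $X$ satisfies the hypotheses of
Lemma \ref{lem:flat}. With $U,V$ from that lemma and $J$ the all-ones rectangle,
we write respectively
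\begin{align*}
-X&=\big[UV-X\big]-UV,\\
X&=\big[(\lambda-1)J-(UV-X)\big]+UV-(\lambda-1)J .
\end{align*}
The terms in square brackets are $\lambda$-matrices, and together they tile a
$\lambda$-matrix $E$. The matrix $(\lambda-1)J$ is the product of a column and
a row which are $\lambda$-matrices.

We pad all the factors with zeros and collect the products according to their
signs. This gives $M=E+U_1V_1-U_2V_2$ as in Lemma \ref{lem:border}, with
$\rho_1\leq\rho$ and $\rho_2\leq\rho+t$. Here, if $h_1,\dots,h_t$ are the sizes
of the classes, we have by concavity
\[
\rho=\sum_{c=1}^t2q\big(q+h_c^{1/(\delta+1)}\big)
\leq2tq\big(q+(m/t)^{1/(\delta+1)}\big).
\]
Hence $2\rho_1+\rho_2\leq3\rho+t\leq u$, and Lemma \ref{lem:border} concludes.
\end{proof}

\subsection{Choice of the parameters}
\begin{proof} (Theorem \ref{thm:main})
In this proof ``large $n$'' refers to thresholds which do not depend on
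$\lambda$. Let $u=\lceil n/\log n\rceil$, $m=n-u$ and
$D=\diag(s_{u+1},\dots,s_n)$, so that the target is $I_u\oplus D$. We take
$b=\lambda-1$, $\delta=1$, $t=2\lfloor\log n\rfloor+5$ and
\[
q=\left\lfloor\frac{\sqrt n}{13\log^{3/2}n}\right\rfloor,\qquad
\theta=\left\lceil(bq)^{1/\log n}\right\rceil,\qquad Q=\frac{bq}{\theta}.
\]
For large $n$ we have $bq>1$, hence $\theta\geq2$, and also
$Q\geq\frac12(bq)^{1-1/\log n}\geq1$. Since
$\log_\theta Q\leq\log_\theta(bq)\leq\log n$, the value of $t$ is admissible.
Using $t\leq3\log n$ and $7\sqrt3<13$, we get for large $n$
\[
7tq^2+7q\sqrt{tm}\leq\frac{21}{169}\,\frac{n}{\log^2n}
+\frac{7\sqrt3}{13}\,\frac n{\log n}\leq u .
\]
It remains to check that $\det D\leq Q^m$. As $m\geq(1-2/\log n)n$, we have
\[
Q^m\geq\left(\tfrac12(bq)^{1-3/\log n}\right)^n .
\]
Now $q\leq\sqrt n$ gives $q^{3/\log n}\leq2^{3/2}$, and
$q\geq\sqrt n/(14\log^{3/2}n)$ for large $n$. Since $14\cdot2^{5/2}<80$, the
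number $Q^m$ is at least the right hand side of \eqref{eq:main}. Thus Theorem
\ref{thm:general} applies.
\end{proof}

\begin{proof} (Theorem \ref{thm:group})
Let $g=\log|G|$. A binary matrix of order $N$ with cokernel $G$ satisfies
$N\geq r$ and, by Hadamard's bound, $2g\leq N\log N$. If $N\leq g$ this gives
$N\geq2g/\log g$, and if $N>g\geq4$ the same is immediate. So $N\geq\mu$.

For large $g$ we have $\mu\geq\sqrt g$, hence
$g\leq\frac\mu2\log g\leq\mu\log\mu$. Substituting this bound once more gives
$g\leq\frac\mu2(\log\mu+\log\log\mu)$. Let $n$ be the upper bound in the
statement. For $\lambda=2$ we have
\[
(1-\epsilon_n)\log H=\frac n2(\log n-3\log\log n-13)
\geq\frac\mu2\big(\log\mu+(2-o(1))\log\log\mu\big),
\]
which exceeds $g$ when $\mu$ is large. Moreover $n-r\geq n-\mu\geq n/\log n$.
The invariant factors of $G$, preceded by $n-r$ ones, therefore satisfy the
hypotheses of Theorem \ref{thm:main}.
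\end{proof}

\section{On the number of trivial invariant factors}\label{sec:trivial}
\subsection{A second obstruction}
The chain $1,\dots,1,2,\dots,2$ of length $n$ with $n^{1/3}$ ones satisfies all
the bounds of Lemma \ref{lem:basic}(i) when $n$ is large. Yet no binary matrix
has this Smith form. The reason is that a small entry can be recovered from its
residue by a polynomial of low degree, to a higher precision than that of the
residue.

Polynomials of this kind are known as modulus amplifying in circuit complexity
\cite{Toda,BT}, and $3x^2-2x^3$ below comes from that literature. Binomial
coefficients were used in \cite{ENG} to compute the ranks of the $2$-adic digits
of a matrix product.

\begin{theorem}\label{thm:growth}
Let $A$ be a nonsingular $n\times n$ $\lambda$-matrix and $0\leq u,v<n$.
\begin{enumerate}[(i)]
\item If $\lambda=2$ and $v\geq\binom{u+1}2+\binom{u+2}3$, then
$s_{u+1}^2\mid s_{v+1}$.
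\item If $\lambda=2$, $2\mid s_{u+1}$ and $v\geq\binom{u+1}2$, then
$4\mid s_{v+1}$.
\item If $\lambda$ is a power of a prime $p$, $\lambda\mid s_{u+1}$ and
$v\geq\binom{u+\lambda}\lambda-1$, then $p\lambda\mid s_{v+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the three cases we take respectively for $(d,d',F)$ the triples
\[
\big(s_{u+1},\ s_{u+1}^2,\ 3x^2-2x^3\big),\qquad\big(2,\ 4,\ x^2\big),\qquad
\Big(\lambda,\ p\lambda,\ x-\lambda\tbinom x\lambda\Big).
\]
Each $F$ maps integers to integers. We claim that for $0\leq a<\lambda$ and
$x\in\Z$,
\[
x\equiv a\pmod d\quad\Longrightarrow\quad F(x)\equiv a\pmod{d'} .
\]
In (i) this follows from $F=x^2(3-2x)=1-(x-1)^2(2x+1)$, and in (ii) it is clear.
In (iii) write $x=a+\lambda z$. In the ring of power series over $\F_p$ we have
$(1+T)^x=(1+T)^a(1+T^\lambda)^z$. The coefficient of $T^\lambda$ gives
$\binom x\lambda\equiv z\pmod p$, which proves the claim.

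By Lemma \ref{lem:basic}(ii), $A\equiv L\pmod d$ for an integer matrix $L$ of
rank at most $u$. Thus $A\equiv F[L]\pmod{d'}$. We apply Lemma \ref{lem:power}
to each monomial of $F$, using in (iii) that $F(0)=0$ and
$\sum_{k=1}^\lambda\binom{u+k-1}k=\binom{u+\lambda}\lambda-1$. It shows that the
integer matrix $F[L]$ has rank at most $v$. By Lemma \ref{lem:basic}(ii) again,
$d'\mid s_{v+1}$.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $r\geq1$ and $u\geq0$.
\begin{enumerate}[(i)]
\item $I_u\oplus2I_r$ is the Smith form of a binary matrix if and only if
$r\leq\binom u2$.
\item Let $\lambda$ be a prime power. Then $I_u\oplus\lambda I_r$ is the Smith
form of a $\lambda$-matrix if $r\leq\binom u\lambda$, and it is not if
$u+r\geq\binom{u+\lambda}\lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $r\leq\binom u\lambda$, let the rows of $U$ be the indicators of $r$ distinct
$\lambda$-element subsets of $\{1,\dots,u\}$. Then
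\[
\begin{pmatrix}UU^T-\lambda I_r&U\\U^T&I_u\end{pmatrix}
\]
is a $\lambda$-matrix in which the Schur complement of $I_u$ is $-\lambda I_r$.

For the negative statements we apply parts (ii) and (iii) of Theorem
\ref{thm:growth} with $v=u+r-1$, noting that $r>\binom u2$ means
$v\geq\binom{u+1}2$. The last invariant factor, which is $\lambda$, would be a
multiple of $p\lambda$.
\end{proof}

\subsection{How many ones are needed}
Let $u_\lambda(m,Q)$ be the least $u$ such that every chain of length $m$ with
product at most $Q^m$, preceded by $u$ ones, is the Smith form of a
$\lambda$-matrix.

\begin{theorem}\label{thm:ones}
Let $\lambda$ be a prime power. For all integers $m,Q$ with
$\lambda\leq Q\leq\sqrt m$,
\[
c_\lambda\left(\frac{Q^2}{\log Q}+m^{1/\lambda}\right)\leq u_\lambda(m,Q)
\leq C\left(Q^2+Qm^{1/\lambda}\right)\log Q ,
\]
where $c_\lambda>0$ depends only on $\lambda$ and $C$ is absolute.
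\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:general} with $b=1$, $\delta=\lambda-1$,
$\theta=2$, $q=2Q$ and $t=2\lfloor\log Q\rfloor+5$.

Let $u=u_\lambda(m,Q)$. For the chain $\lambda,\dots,\lambda$, Corollary
\ref{cor:exact} gives $m<\binom{u+\lambda}\lambda\leq(u+1)^\lambda$. So $u\geq1$
and $u\geq m^{1/\lambda}/2$.

Next consider the chain $Q,\dots,Q$ and let
$k=\lfloor Q^2/(8\lambda^2)\rfloor\leq m$. If $u\leq k$, then
$(\lambda-1)\sqrt{u+k}\leq Q/2$. Lemma \ref{lem:basic}(i) then gives
$Q^k\leq(Q/2)^{u+k}$, whence $2^k\leq Q^u$. Therefore $u\geq k/\log Q$, and this
also holds if $u>k$. Together with $u\geq1$ we obtain
$u\geq Q^2/(16\lambda^2\log Q)$.
\end{proof}

For fixed $\lambda$, the two bounds agree up to a constant when $Q$ is bounded,
and up to $O(\log^2Q)$ when $Q\geq m^{1/\lambda}$.

\begin{remark}
Apply the last argument of the proof with $\lambda=2$ and
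$Q=\lfloor\sqrt n/(80\log^{3/2}n)\rfloor$. It shows that the number $n/\log n$ of
ones in Theorem \ref{thm:main} cannot be replaced by $o(n/\log^4n)$. For binary
matrices, both the number of ones and the geometric mean of the $s_i$ in that
theorem are thus optimal up to powers of $\log n$.
\end{remark}

\section{Consequences for Determinant Algorithms}\label{sec:conseq}
\subsection{Extremal inputs}
\begin{theorem}\label{thm:extremal}
As $n\to\infty$, uniformly in $\lambda\geq2$ and in the prime $p$:
\begin{enumerate}[(i)]
\item the largest number of distinct invariant factors of a nonsingular
$n\times n$ $\lambda$-matrix is $(1+o(1))\min\big(n,\sqrt{2\log H}\big)$, which
is $(1+o(1))\sqrt{n\log n}$ in the binary case;
\item the least rank modulo $p$ of a nonsingular $n\times n$ binary matrix is
$n\max\big(0,\,1-\frac{\log n}{2\log p}\big)+o(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
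The upper bound in (i) is Villard's argument: $k$ distinct terms of a chain have
product at least $2^{k(k-1)/2}$, so $k\leq1+\sqrt{2\log H}$. Conversely, let
$k=\lfloor(1-\epsilon_n)\min(n,\sqrt{2\log H})\rfloor$. The chain
$1,\dots,1,2,4,\dots,2^{k-1}$ of length $n$ has at least $\epsilon_nn$ ones and
satisfies \eqref{eq:eps}, so Theorem \ref{thm:main} applies.

For (ii), a corank $r$ modulo $p$ implies $p^r\leq H$, so
$r\leq r^*=\min(n,\log H/\log p)$. Theorem \ref{thm:main} applies to the chain
$1,\dots,1,p,\dots,p$ with $\lfloor(1-\epsilon_n)r^*\rfloor$ terms equal to $p$.
\end{proof}

For $p\leq\sqrt n$, part (ii) only says that the least rank is $o(n)$. Its order
of growth for a fixed prime is a different question, see \cite{Zhao}.

\subsection{Limits of adaptivity}
The algorithm of \cite{DU} decides at run time how to share its effort between
invariant factors and modular computations. To bound what any such policy can
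achieve, we consider randomized algorithms which know $n$, compute for free,
and access $A$ only through two kinds of adaptive queries.
\begin{itemize}
\item A {\em factor query} names an index $i$ and receives $s_i(A)$.
\item A {\em modular query} names an integer $p\geq2$ and asks either for
$\det A\bmod p$ or for the list of all $\gcd(s_i(A),p)$. Its {\em size} is
$\log p$.
\end{itemize}
In this model the extended bonus of \cite{DU} for the last $k$ factors is
idealized as $k$ factor queries.

\begin{theorem}\label{thm:tradeoff}
Let $n$ be sufficiently large and let $1\leq K\leq\sqrt n/6$ be an integer.
Suppose that an algorithm returns $|\det A|$ with probability at least $2/3$ for
every nonsingular $n\times n$ binary matrix $A$. Suppose also that every run
makes at most $K$ factor queries, and modular queries of total size at most
$\beta$. Then $\beta\geq n/(160K)$.
\end{theorem}
\begin{proof}
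Let $h=\lfloor n/(32K^2)\rfloor\geq1$. The first $2Kh$ primes are less than
$n^2$. Split them into $2K$ groups of $h$ primes, with products
$P_1,\dots,P_{2K}$. To any choice of divisors $e_j\mid P_j$ we associate the
chain which starts with $n-2K$ ones and goes on with
\[
s_{n-2K+j}=P_1\cdots P_{j-1}\,e_j,\qquad j=1,\dots,2K .
\]
The logarithm of its product is at most $2K\cdot2Kh\cdot2\log n\leq\frac12\log H$.
By Theorem \ref{thm:main} we can fix a binary matrix for each of these $2^{2Kh}$
chains. Their absolute determinants are distinct, being a common constant times
$e_1\cdots e_{2K}$.

On this family a factor query has at most $2^h$ possible answers. A modular
query has at most $p$: indeed the list of the $\gcd(s_i,p)$ is determined by the
set of prime divisors of $p$ which divide $e_1\cdots e_{2K}$.

Fix the random choices of the algorithm and consider its decision tree on the
family. Give each leaf the product of the inverses of the branching degrees
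along its path. These weights sum to $1$ and each is at least $2^{-Kh-\beta}$.
So there are at most $2^{Kh+\beta}$ leaves, and each is correct for at most one
matrix. Averaging over the random choices, we get $2^{\beta-Kh}\geq2/3$. Finally
$\beta\geq Kh-\log(3/2)\geq\frac25Kh$, and $h\geq n/(64K^2)$.
\end{proof}

\begin{corollary}
Let $2\leq\omega\leq3$. Charge $n^3$ for a factor query and $n^\omega\log p$ for
a modular query. Then any algorithm of this model which returns $|\det A|$ with
probability at least $2/3$ on all nonsingular binary matrices has worst case
cost $\Omega(n^{2+\omega/2})$.
\end{corollary}
\begin{proof}
If every run costs at most $T$, we may take $K=\max(1,\lfloor T/n^3\rfloor)$ and
$\beta=T/n^\omega$. If $K>\sqrt n/6$, then $T\geq n^{3.5}/6$. Otherwise Theorem
\ref{thm:tradeoff} gives $T\geq n^{1+\omega}/160$ when $K=1$, and
$T^2\geq n^{4+\omega}/160$ when $K>1$.
\end{proof}

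Up to logarithmic factors, this is the running time of \cite{EGV}. The lower
bound is confined to the model. An actual system solving also yields a solution
vector, which the model discards, and Storjohann's algorithm \cite{Sto} works
outside the model and has exponent $\omega$. What the corollary shows is that
the final switch to such an algorithm in \cite{DU} cannot be replaced by a
better schedule of these black boxes.

\section{Conclusions}
We have shown that any list of nontrivial invariant factors is carried by a
binary matrix whose order is asymptotically the least one allowed by the length
of the list and by Hadamard's bound. A worst case analysis which looks only at
the Smith form can therefore gain little from the smallness of the entries
beyond that bound. In particular Villard's count of distinct factors cannot be
improved by any constant.

Two gaps remain. We do not know whether the factor $\log^{3/2}n$ in
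\eqref{eq:main} can be replaced by a constant when a fixed proportion of the
factors is trivial. Also, for binary matrices and $2\leq Q\leq\sqrt m$, Theorem
\ref{thm:ones} only places the number of ones between $Q^2+\sqrt m$ and
$Q\sqrt m$, up to logarithmic factors.

\appendix
\section{Sparsity of the balanced matrix}\label{app:color}
We keep the notation of Algorithm \ref{alg:balance} and put
$\tau=\lfloor\log_\theta Q\rfloor$.

\begin{proof} (Lemma \ref{lem:balance}(ii))
The row $R$ of the $j$th step is called the $j$th {\em large} row. The other
used rows are called {\em small}, and are numbered in the order in which they
become used. The pivot row is always the latest small row. The small rows
$R_0,\dots,R_\ell$ are said to {\em take part} in the step. A row and a column
{\em meet} if their common entry is nonzero. We claim that between steps:
\begin{enumerate}[(A)]
\item every used column meets either one small row or two consecutive ones, and
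the pivot row is the only small row that meets the pivot column;
\item if a column meets the $j$th large row, then it meets a small row which
takes part in step $j$.
\end{enumerate}
This is clear initially. A step does not alter the old block $W$, and the new
small rows are zero in the old columns. Among the small rows, the new column
$C_i$ meets exactly $R_{i-1}$ and $R_i$ for $1\leq i\leq\ell$, and $C_{\ell+1}$
meets only $R_\ell$. So (A) is preserved.

The new large row is a combination of $R_0,\dots,R_\ell$ and of the entry $y$ in
the column $C_{\ell+1}$, which meets $R_\ell$. So (B) holds for this row. An
older large row can gain a nonzero entry only in $C_1$, and only if it meets the
old pivot column $C_0$. In that case (A) and (B) show that $R_0$ took part in
its step. As $C_1$ meets $R_0$, (B) is preserved.

Now fix a small row. The steps in which it takes part form an interval. In each
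of them except possibly the first and the last, it is the pivot row both before
and after the step. This means that $\ell=0$, so the pivot is multiplied by
$a_0=\lfloor y/Q\rfloor\geq\theta$. The pivot stays between $1$ and $Q$, hence
the interval has at most $\tau+2$ steps.

Two consecutive small rows take part in a common step, namely the one in which
the second becomes used. By (A) and (B), the large rows that meet a given column
therefore come from an interval of at most $2\tau+3$ steps. We color the large
rows by their number modulo $2\tau+3$, and the small rows with two further
colors according to parity. An unused row meets only its own column, which meets
no other row, so it can receive any color. With these $2\tau+5$ colors no column
meets two rows of the same color.
\end{proof}

\end{document}
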